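# Minimax Rates for Conformal Prediction Balls: The Region Can Be Estimated Faster Than Its Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lugosi and Matabuena (2025) predict a metric-space response with a ball around an estimate of its conditional Fréchet mean. They prove convergence to the oracle ball when the center is estimated consistently, and they bound the error by the errors of the center and of the radius. We replace this bound by the exact minimax rate for responses in a Hilbert space, in both the homoscedastic and the heteroscedastic case. Our upper and lower bounds agree up to constants, simultaneously in the sample size, the smoothness constants and the effective dimension of the noise. The optimal regions are conformal balls with finite-sample coverage, and they do not need a consistent center. For a $\beta$-smooth mean with $p$ predictors, the homoscedastic rate improves from $n^{-\beta/(2\beta+p)}$ to $n^{-1/2}+\sqrt{\log n}\,n^{-2\beta/(2\beta+p)}$ as the effective dimension grows. The logarithmic factor is necessary.

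## 1 Introduction

### 1.1 Motivation and goal

Curves, probability distributions and networks are common responses in regression. A ball around the predicted object is a simple way to report uncertainty about them. Lugosi and Matabuena (2025) study such balls in separable metric spaces. Their main theorems assume a consistent estimator $\widetilde m$ of the conditional Fréchet mean $m$, and conclude that the estimated ball converges to the oracle ball. When the distance from the response to its mean has a Lipschitz distribution function, they also obtain bounds of the form

$$
\text{error of the region}\ \le\ C\,(\text{error of the center}+\text{error of the radius}). \tag{1}
$$

The center is hard to estimate when the response has many degrees of freedom. Our goal is to find out how much of this difficulty the region inherits.

In a Hilbert space, write $Y=m(X)+\epsilon$ and $e=m(X)-\widetilde m(X)$. Then

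$$
\|Y-\widetilde m(X)\|^2=\|\epsilon\|^2+2\langle \epsilon,e\rangle+\|e\|^2. \tag{2}
$$

If the noise is spread over many directions, the middle term is small compared with the fluctuations of the first. The last term does not depend on the new response, so it can be estimated and added to the squared radius. We give an optimal way to do this and determine the resulting rate.

### 1.2 Notation and problem definition

Let $(X,Y)\in\mathcal X\times\mathcal Y$, where $(\mathcal Y,d)$ is a separable metric space. Let $m(x)$ be the conditional Fréchet mean, and fix $\alpha\in(0,1)$.

**Definition 1** (Lugosi and Matabuena, 2025). The *oracle region* is $\mathcal C^\alpha(x)=\{y:d(y,m(x))\le r(x)\}$, where $r(x)$ is the smallest radius with conditional coverage at least $1-\alpha$. The *error* of a region $\widetilde{\mathcal C}$ built from data $\mathcal D$ is

$$
\mathcal E(\widetilde{\mathcal C})=\mathbb P\big(Y\in\widetilde{\mathcal C}(X)\,\triangle\,\mathcal C^\alpha(X)\mid\mathcal D\big).
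$$

The model is *homoscedastic* if the law of $d(Y,m(x))$ given $X=x$ does not depend on $x$. In that case $r$ is constant.

The data are $4n$ independent copies of $(X,Y)$, split into parts $\mathcal D_1,\dots,\mathcal D_4$ of size $n$.

For the rates we take $\mathcal X=[0,1]^p$ and let $\mathcal Y=\mathbb H$ be a separable Hilbert space. Then $m(x)=\mathbb E(Y\mid X=x)$. We write $\epsilon=Y-m(X)$, assume $\mathbb E(\|\epsilon\|^2\mid X=x)<\infty$, and denote the conditional covariance operator by $\Sigma_x$. The upper bounds also apply to closed convex subsets of $\mathbb H$, after intersecting the region with the subset. Examples are distributions on the line with the 2-Wasserstein metric and graph Laplacians with the Frobenius metric.

**Definition 2.** A measurable function $f$ on $[0,1]^p$, with values in $\mathbb R$ or $\mathbb H$, belongs to $\Lambda^\beta(L)$ if on every subcube of side $h$ it is uniformly within $Lh^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$.

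This is the Hölder–Zygmund class, and every $\beta>0$ is allowed. The usual regression rate with smoothness constant $t$ is denoted by

$$
\psi_\beta(t)=\min\big\{1,\ (t^p n^{-\beta})^{1/(2\beta+p)}\big\}.
$$

### 1.3 Contributions

Suppose that $m\in\Lambda^\beta(L)$ and $r^2\in\Lambda^\gamma(M)$. A parameter $\sigma\in(0,1]$, defined in Assumption 2, describes the noise, and $\sigma^{-4}$ plays the role of its effective dimension. We prove that the minimax expected error is of order

$$
n^{-1/2}+\psi_\gamma(M)+\psi_\beta(\sigma L)+\psi_\beta(L)^2\sqrt{\log\frac{e}{\psi_\beta(L)}}. \tag{3}
$$

The term $\psi_\gamma(M)$ is absent in the homoscedastic case.

1. **Upper bound.** Conformal balls with a multiscale correction of the radius attain (3). Only second moments are used, and the bound involves neither the dimension of $\mathbb H$ nor the total variance $\mathbb E\|\epsilon\|^2$.

2. **Lower bound.** No region of any shape does better, even for isotropic Gaussian noise and without a coverage requirement.

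3. **Comparison with (1).** The Lipschitz condition of Lugosi and Matabuena, with bounded variance, is covered by the case $\sigma=1$. For small $\sigma$, the contribution of the mean is the *square* of the regression rate, up to the logarithm. This remains true in models where no estimator of $m$ is uniformly consistent, so that (1) gives no convergence.

### 1.4 Overview of existing uncertainty quantification results

Conformal prediction gives finite-sample marginal coverage for any score (Vovk et al., 2005). For random objects, Zhou and Müller (2025) and Qiu et al. (2026) build scores from conditional distance profiles and prove asymptotic conditional validity under entropy conditions. Their regions are more flexible than balls and have different targets. Rates for local calibration are given by Györfi and Walk (2019), Min et al. (2026) and Conrad et al. (2026). In the last two papers the error of a learned score enters additively, as in (1).

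Minimax results are known for highest-density regions (Lei and Wasserman, 2014; Ohn, 2026). For a $\beta$-smooth conditional density on $\mathbb R^D$, Ohn proves a lower bound $n^{-\beta/(2\beta+p+D)}$ on the volume of the symmetric difference. That problem therefore becomes harder as $D$ grows. Ohn also shows that coverage can be repaired when the density estimate is inconsistent, and obtains a squared rate for the excess mass, which is a quadratic loss. Our squared rate concerns the symmetric difference itself. We know of no earlier minimax result for the oracle ball that tracks the dimension of the response.

Several of our tools come from other problems. Inner products of independent estimates are standard for quadratic functionals (Bickel and Ritov, 1988) and for high-dimensional tests (Bai and Saranadasa, 1996; Chen and Qin, 2010). A second-order effect of the mean is familiar from variance function estimation (Wang et al., 2008). Truncating a double expansion along a hyperbolic cross goes back to Smolyak (1963), and Robins et al. (2017) use it in functional estimation. One lower bound uses the rotation argument of Kindler and O'Donnell (2012).

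## 2 Mathematical models

Our regions are sublevel sets of a score

$$
S(x,y)=d^2(y,\widetilde m(x))-b(x), \tag{4}
$$

where the center $\widetilde m$ and the offset $b$ are computed from $\mathcal D_1\cup\mathcal D_2$. For $g:\mathcal X\to\mathbb R$, let $\mathcal C_g(x)=\{y:S(x,y)\le g(x)\}$. This is a ball, possibly empty, with squared radius $b(x)+g(x)$.

### 2.1 Homoscedastic case

Let $\mathcal P_j$ be the partition of $[0,1]^p$ into cubes of side $2^{-j}$. Put

$$
\nu_j=2^{jp}/n,\qquad j(\delta)=\max\{j\ge0:2^{jp}\le\max(1,n\delta^2)\}.
$$

Fix an orthonormal basis, starting with the constant 1, of the polynomials of degree at most $\lfloor\beta\rfloor$ on the unit cube. For $A\in\mathcal P_j$, let $z_A(x)$ be the vector of these polynomials, transported affinely to $A$ and set to zero outside $A$.

Given a sample of size $n$, call $A$ *regular* if all eigenvalues of

$$
\widehat Q_A=\nu_j\sum_i z_A(X_i)z_A(X_i)^\top
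$$

lie in $[1/(2\kappa),2\kappa]$. Here $\kappa\ge1$ is the constant in the assumptions below. On a regular cube of $\mathcal P_j$, let $\widehat m_j$ be the least squares polynomial fit. On the other cubes put $\widehat m_j=\widehat m_{j-1}$, with $\widehat m_{-1}=0$.

**Algorithm 1 (homoscedastic case).**

1. Set $\psi=\psi_\beta(L)$, $\eta=\max\{\psi_\beta(\sigma L),\psi^2\}$, $J=2j(\psi)$ and $k=j(\eta)$.

2. Compute the fits $\widehat m_j$ from $\mathcal D_1$ and $\widehat m'_j$ from $\mathcal D_2$, for $j\le J-k$. Define $S$ by (4), with
$$
\widetilde m=\frac{\widehat m_k+\widehat m'_k}{2},\qquad
b=\frac{\|\widehat m_k-\widehat m_k'\|^2}{4}+\sum_{\substack{j,l\ge k\\ j+l<J}}\langle \widehat m_{j+1}-\widehat m_j,\ \widehat m'_{l+1}-\widehat m'_l\rangle .
$$

3. Attach independent uniform variables $U_i$ to the points of $\mathcal D_4$, and $U$ to the new point. Order the pairs $(S(X_i,Y_i),U_i)$ lexicographically, and let $(\widehat t,\widehat u)$ be the pair of rank $\lceil(1-\alpha)(n+1)\rceil$. Return
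$$
\widetilde{\mathcal C}(x)=\{y:(S(x,y),U)\le(\widehat t,\widehat u)\}.
$$
If the rank exceeds $n$, return $\mathcal Y$.

The double sum estimates the part of $\|e\|^2$ in (2) that comes from scales finer than $k$. The constraint $j+l<J$ pairs the finest, noisiest increments only with coarse ones. Step 3 is split conformal prediction with random tie-breaking.

**Proposition 1.** *For any distribution and any score $S$ independent of $\mathcal D_4$, Step 3 gives*

$$
1-\alpha\le\mathbb P(Y\in\widetilde{\mathcal C}(X))\le1-\alpha+\frac1{n+1}. \tag{5}
$$

*If $\mathbb P(Y\in\mathcal C^\alpha(X))=1-\alpha$, then $\mathbb E\,\mathcal E(\widetilde{\mathcal C})\le2\,\mathbb E\,\mathcal E(\mathcal C_t)+2n^{-1/2}$ for every constant $t$.*

The proof is in Appendix A.

#### 2.1.1 Statistical theory

**Assumption 1.** The predictor $X$ has a density with values in $[1/\kappa,\kappa]$, and $m\in\Lambda^\beta(L)$.

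**Assumption 2.** There are self-adjoint operators $\Gamma_x$ such that, for all $x,x'$:

1. $\Sigma_x\preceq\Gamma_x\preceq\kappa\sigma^2\,\mathrm{Id}$ and $\operatorname{tr}(\Gamma_x\Sigma_{x'})\le\kappa$.
2. For all $s\ge0$ and $v\in\mathbb H$,
$$
\mathbb P\Big(\big|\|\epsilon\|^2-r^2(x)\big|\le s+|\langle\epsilon,v\rangle|\ \Big|\ X=x\Big)\le\kappa\big(s+\langle v,\Gamma_xv\rangle^{1/2}\big).
$$

The second condition limits the mass that crosses the oracle sphere when its radius and center are moved. It implies that the oracle has conditional coverage exactly $1-\alpha$.

**Proposition 2.** *Let $\kappa_1\ge1$. Suppose that one of the following conditions holds for the law of $\epsilon$ given $X=x$, for all $x$. Then Assumption 2 holds, with $\kappa$ depending only on $\kappa_1$ and $\alpha$.*

*(a) The distribution function of $\|\epsilon\|$ is $\kappa_1$-Lipschitz, $\operatorname{tr}\Sigma_x\le\kappa_1$, and $\sigma=1$.*

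*(b) The law is Gaussian, and its covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $\lambda_1\le\kappa_1\sigma^2$, $\sum_{i\ge1}\lambda_i^2\le\kappa_1$ and $\sum_{i\ge2}\lambda_i^2\ge1/\kappa_1$.*

*(c) The law is spherically symmetric in $\mathbb R^D$, $\operatorname{tr}\Sigma_x\le\kappa_1\sqrt D$, $\|\epsilon\|^2$ has a density bounded by $\kappa_1$, and $\sigma=D^{-1/4}$.*

The proof is in Appendix B.

**Remark 1.** Rescaling the norm does not change $\mathcal E$, so the normalization in (b) is a choice of units. Consider Gaussian noise with covariance $\Sigma$, not close to rank one, and a mean in $\Lambda^\beta(L_0)$. After rescaling, the parameters are $\sigma^2=\|\Sigma\|_{\rm op}/\|\Sigma\|_{\rm HS}$ and $L^2=L_0^2/\|\Sigma\|_{\rm HS}$.

Let $\mathcal M_0(L,\sigma)$ be the set of homoscedastic distributions satisfying Assumptions 1 and 2. Put

$$
\Psi=n^{-1/2}+\psi_\beta(\sigma L)+\psi_\beta(L)^2\sqrt{\log(e/\psi_\beta(L))}.
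$$

**Theorem 3.** *There are $c,C>0$ depending only on $(p,\beta,\alpha,\kappa)$, and $\kappa_0$ depending only on $\alpha$, such that the following hold for all $n\ge1$, $L>0$ and $\sigma\in(0,1]$.*

*(a) Algorithm 1 satisfies*
$$\sup_{\mathcal M_0(L,\sigma)}\mathbb E\,\mathcal E(\widetilde{\mathcal C})\le C\,\Psi.$$

*(b) If $\kappa\ge\kappa_0$ and $\dim\mathbb H\ge\sigma^{-4}$, then every measurable, possibly randomized, region estimator satisfies*
$$\sup_{\mathcal M_0(L,\sigma)}\mathbb E\,\mathcal E(\widetilde{\mathcal C})\ge c\,\Psi.$$

The two parts are proved in Appendices C and D.

**Example 1.** Let $X$ be uniform and $Y=m(X)+\epsilon\in\mathbb R^D$, with $m\in\Lambda^\beta(1)$. Let $\epsilon\sim N(0,sD^{-1/2}\mathrm{Id})$ be independent of $X$, with $s\in[1,2]$ unknown. The lower bound is proved within this family. Hence, uniformly in $D\ge1$ and $n\ge2$, its minimax error is of order

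$$
n^{-1/2}+\big(D^{p/4}n^{\beta}\big)^{-1/(2\beta+p)}+\sqrt{\log n}\;n^{-2\beta/(2\beta+p)}.
$$

| Regime | Minimax error |
|---|---|
| $D$ bounded | $n^{-\beta/(2\beta+p)}$ |
| $D\ge n^{4\beta/p}$ and $\beta\le p/2$ | $\sqrt{\log n}\,n^{-2\beta/(2\beta+p)}$ |
| $D\ge n^{4\beta/p}$ and $\beta>p/2$ | $n^{-1/2}$ |

**Remark 2.** In Example 1 the total variance $s\sqrt D$ grows with $D$, and for $D\ge n^2$ the center cannot be estimated. To see this, take $s=1$ and $m\equiv D^{-1/2}\xi$, with $\xi$ uniform on $\{-1,1\}^D$. From $4n$ observations, any guess of a given sign is wrong with probability at least $\Phi(-2)$, where $\Phi$ is the standard normal distribution function. Moreover, $\|\widetilde m(X)-m(X)\|$ is at least the fraction of coordinates with the wrong sign. Thus every estimator has worst-case expected error at least $\Phi(-2)$, and the right side of (1) does not tend to zero.

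### 2.2 Heteroscedastic case

When $r$ is not constant, we fit a function $g$ before the conformal step, as in Romano et al. (2019) and in a remark of Lugosi and Matabuena (2025). The fit is a direct adaptation of the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001), and we use it only as a tool.

Fix bounded measurable functions $g_1\equiv1,g_2,g_3,\dots$ on $\mathcal X$. Let $\mathcal G_N$ be the set of rational linear combinations of the first $N$, and let $\mathcal G=\bigcup_N\mathcal G_N$. Put $\operatorname{pen}(g)=C_0\sqrt{N/n}$, where $N\ge1$ is the least index with $g\in\mathcal G_N$ and $C_0$ is an absolute constant specified in Appendix A. Finally, let

$$
h_{f,g}(x,y)=\operatorname{sgn}(f(x))\,\big(\mathbf 1\{S(x,y)\le g(x)\}-(1-\alpha)\big).
$$

**Algorithm 2 (heteroscedastic case).**

1. Compute $S$ as in Steps 1 and 2 of Algorithm 1.

2. Let $P_n$ be the empirical measure of $\mathcal D_3$. In a fixed enumeration of $\mathcal G$, choose the first $\widehat g$ that minimizes, to within $1/n$,
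$$
\operatorname{crit}(g)=\sup_{f\in\mathcal G}\{P_nh_{f,g}-\operatorname{pen}(f)\}+3\operatorname{pen}(g).
$$

3. Apply Step 3 of Algorithm 1 to the score $S(x,y)-\widehat g(x)$.

By Proposition 1, the coverage guarantee (5) holds for every distribution.

#### 2.2.1 Statistical theory

**Proposition 4.** *Let $\mathcal X$ and $\mathcal Y$ be separable metric spaces, and replace Step 1 by any score of the form (4). If $\mathbb P(Y\in\mathcal C^\alpha(X)\mid X)=1-\alpha$, then for all $N$ and $g\in\mathcal G_N$,*

$$
\mathbb E\,\mathcal E(\widetilde{\mathcal C})\le6\,\mathbb E\,\mathcal E(\mathcal C_g)+C\sqrt{N/n},
$$

*where $C$ is an absolute constant.*

The proof is in Appendix A.

**Remark 3.** This calibration retains the consistency that Lugosi and Matabuena obtain in general metric spaces. Take $b=0$, and let the $g_i$ be the indicators of a countable algebra generating the Borel sets of $\mathcal X$. Suppose that $d(\widetilde m(X),m(X))\to0$ in probability and that $W=d^2(Y,m(X))-r^2(X)$ has no atom at zero. For fixed $g$ we have $\limsup_n\mathbb E\,\mathcal E(\mathcal C_g)\le\mathbb P(|W|\le|g(X)-r^2(X)|)$. A suitable $g\in\mathcal G$ makes this arbitrarily small, so $\mathbb E\,\mathcal E(\widetilde{\mathcal C})\to0$.

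On $[0,1]^p$, let the $g_i$ be the monomials of degree at most $\lfloor\gamma\rfloor$ restricted to the cubes of $\mathcal P_0,\mathcal P_1,\dots$, listed level by level. Let $\mathcal M(L,\sigma,M)$ be the set of distributions satisfying Assumptions 1 and 2 with $r^2\in\Lambda^\gamma(M)$.

**Theorem 5.** *Let $\gamma>0$. The following hold for all $n\ge1$, $L>0$, $M\ge0$ and $\sigma\in(0,1]$, with constants depending only on $(p,\beta,\gamma,\alpha,\kappa)$.*

*(a) Algorithm 2, which does not use $M$, satisfies*
$$\sup_{\mathcal M(L,\sigma,M)}\mathbb E\,\mathcal E(\widetilde{\mathcal C})\le C\,(\Psi+\psi_\gamma(M)).$$

*(b) If $\kappa\ge\kappa_0$ and $\dim\mathbb H\ge\sigma^{-4}$, then every region estimator satisfies*
$$\sup_{\mathcal M(L,\sigma,M)}\mathbb E\,\mathcal E(\widetilde{\mathcal C})\ge c\,(\Psi+\psi_\gamma(M)).$$

The two parts are proved in Appendices C and D.

**Remark 4.** The conditional coverage error $\mathbb E\,|\mathbb P(Y\in\widetilde{\mathcal C}(X)\mid X,\mathcal D)-(1-\alpha)|$ is at most $\mathbb E\,\mathcal E(\widetilde{\mathcal C})$. Both upper bounds therefore apply to it as well.

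## 3 Discussion

The oracle ball depends on its center much less than (1) suggests. The linear effect of the center is damped by $\sigma$, and its quadratic effect can be removed at the square of the regression rate, up to a sharp logarithmic factor. Since the lower bounds impose no coverage requirement, conformal validity costs at most a constant factor in the minimax error.

The results have three limitations.

- The gain depends on the effective dimension. For fixed $\sigma$ and $n\to\infty$, the usual exponent returns, with the smaller factor $\sigma^{p/(2\beta+p)}$.
- The algorithms use $\beta$, $L$, $\sigma$ and $\kappa$, and we have not studied adaptation to them.
- The sharp rates use the Hilbert norm for both the center and the ball. For curved spaces and supremum-norm balls we prove only Propositions 1 and 4 and Remark 3.

## Appendix A. Calibration

**Proof of Proposition 1.** Condition on $S$, and let $i$ be the rank in Step 3. The pairs $(S,U)$ have no atoms. If $i\le n$, the coverage $B$ of $\widetilde{\mathcal C}$ given the data therefore has the $\mathrm{Beta}(i,n+1-i)$ law. If $i=n+1$, then $B=1$. In both cases $\mathbb EB=i/(n+1)$, which gives (5), and $\mathbb E|B-(1-\alpha)|\le2n^{-1/2}$.

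As sets of triples $(x,y,u)$, the regions $\widetilde{\mathcal C}$ and $\mathcal C_t$ are nested. The probability of their symmetric difference is thus the absolute difference of their coverages. This is at most $|B-(1-\alpha)|+\mathcal E(\mathcal C_t)$. The triangle inequality finishes the proof. ∎

**Proof of Proposition 4.** Condition on $S$, and let $P$ be the law of $(X,Y)$. For $f,g\in\mathcal G_N$, the sets $\{f>0\}$ and $\{S\le g\}$ form classes of VC dimension at most $N+1$. Their pairwise intersections have VC dimension $O(N)$. The expected uniform deviation over a class of VC dimension $V$ is $O(\sqrt{V/n})$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Hence

$$
Z_N=\sup_{f,g\in\mathcal G_N}|(P_n-P)h_{f,g}|
$$

satisfies $\mathbb EZ_N\le C_1\sqrt{N/n}$ for an absolute constant $C_1$.

Set $C_0=C_1+2$. The bounded differences inequality gives $\mathbb P(Z_N>C_0\sqrt{N/n}+t)\le e^{-2N-nt^2/2}$. Therefore $Z=\sup_N(Z_N-C_0\sqrt{N/n})_+$ has mean at most $2n^{-1/2}$, and

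$$
|(P_n-P)h_{f,g}|\le\operatorname{pen}(f)+\operatorname{pen}(g)+Z\qquad\text{for all }f,g\in\mathcal G.
$$

The oracle has exact conditional coverage, so $|Ph_{f,g}|\le\mathcal E(\mathcal C_g)$. It follows that $\operatorname{crit}(g)\le\mathcal E(\mathcal C_g)+4\operatorname{pen}(g)+Z$.

Now take $f=\widehat g-g$, for which $\operatorname{pen}(f)\le\operatorname{pen}(\widehat g)+\operatorname{pen}(g)$. Then

$$
\begin{aligned}
P(\mathcal C_{\widehat g}\triangle\mathcal C_g)=Ph_{f,\widehat g}-Ph_{f,g}
&\le\operatorname{crit}(\widehat g)+2\operatorname{pen}(g)+Z+\mathcal E(\mathcal C_g)\\
&\le2\mathcal E(\mathcal C_g)+6\operatorname{pen}(g)+2Z+1/n.
\end{aligned}
$$

Thus $\mathbb E\,\mathcal E(\mathcal C_{\widehat g})\le3\,\mathbb E\,\mathcal E(\mathcal C_g)+C\sqrt{N/n}$. Apply Proposition 1 to $S-\widehat g$ with $t=0$. ∎

## Appendix B. Proof of Proposition 2

Condition on $X=x$, and put $W=\|\epsilon\|^2-r^2$ and $Z=\langle\epsilon,v\rangle$. In each case, the first part of Assumption 2 is immediate for the stated $\Gamma_x$.

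For (a), take $\Gamma_x=\kappa_1\mathrm{Id}$. The Lipschitz condition gives $r\ge(1-\alpha)/\kappa_1$. If $|W|\le s+|Z|$, then dividing by $\|\epsilon\|+r$ gives $|\|\epsilon\|-r|\le s/r+\|v\|$. This event has probability at most $2\kappa_1(s/r+\|v\|)$.

For (b) and (c), let $\tau^2=\langle v,\Gamma_xv\rangle$. It suffices to prove that, for all $t>0$,

$$
\mathbb P(|W|\le t)\le Ct,\qquad \mathbb E[Z^2\mathbf 1\{|W|\le t\}]\le C\tau^2t. \tag{6}
$$

Indeed, if $\tau=0$ then $Z=0$ almost surely. Otherwise (6) gives

$$
\mathbb P(|W|\le s+|Z|)\le\mathbb P(|W|\le2s+2\tau)+\sum_{i\ge0}\mathbb P\big(|W|\le2^{i+2}\tau,\ |Z|>2^i\tau\big)\le C'(s+\tau).
$$

In (b), take $\Gamma_x=\Sigma_x$. In an eigenbasis, $\|\epsilon\|^2=\sum_i\lambda_iG_i^2$ with independent standard normal $G_i$. The density of such a sum is at most an absolute constant times

$$
\Big(\sum_{i\ge1}\lambda_i^2\sum_{i\ge2}\lambda_i^2\Big)^{-1/4}
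$$

(Götze et al., 2019; Bobkov et al., 2020). This gives the first part of (6). By sign symmetry, the expectation in the second part equals $\sum_i\lambda_iv_i^2\,\mathbb E[G_i^2\mathbf 1\{|W|\le t\}]$. Weighting by $G_i^2$ changes the law of $G_i^2$ from $\chi_1^2$ to $\chi^2_3$. This adds an independent variable to $W$, which preserves the density bound.

In (c), take $\Gamma_x=\kappa_1D^{-1/2}\mathrm{Id}$. The first part of (6) is assumed. The second expectation equals

$$
\frac{\|v\|^2}{D}\,\mathbb E[\|\epsilon\|^2\mathbf 1\{|W|\le t\}]\le\frac{\|v\|^2}{D}\min\{2\kappa_1t(r^2+t),\ \kappa_1\sqrt D\}.
$$

Markov's inequality gives $r^2\le\kappa_1\sqrt D/\alpha$. Use the first bound for $t\le1$ and the second for $t>1$. ∎

## Appendix C. Upper bounds

From now on, $c$ and $C$ denote positive constants depending only on $(p,\beta,\gamma,\alpha,\kappa)$, and $L_j=L2^{-j\beta}$. The definition of $j(\delta)$ gives

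$$
2^{-p}\delta^2<\nu_{j(\delta)}\le\max(\delta^2,1/n). \tag{7}
$$

Let $\delta=\psi_\beta(t)$. Then $t\ge\delta(n\delta^2)^{\beta/p}$, with equality when $\delta<1$. Hence

$$
t2^{-j(\delta)\beta}\le2^\beta\delta\ \text{ if }\delta<1,\qquad
t2^{-j(\delta)\beta}\ge\delta\ \text{ if }\delta\ge n^{-1/2}. \tag{8}
$$

**Lemma 6.** *Under Assumptions 1 and 2, the score of Algorithm 1 satisfies, for every fixed measurable $g$,*

$$
\mathbb E\,\mathcal E(\mathcal C_g)\le C\big(\Psi+\|g-r^2\|_\infty\big).
$$

**Proof.**

*Step 1: the levels.* If $L<n^{-1/2}$, replace $L$ by $n^{-1/2}$. This leaves $J=k=0$ unchanged and changes $\Psi$ by a bounded factor. The claim is trivial if $\psi=1$, so assume $n^{-1/2}\le\psi<1$.

Since $\psi^2\le\eta\le\psi$, we have $2k\le J$. By (7), $\nu_{J-k}=\nu_{J/2}^2/\nu_k\le2^p$ and $\nu_{J/2}/\nu_k\le2^p\psi^{-2}$. Together with (8), this gives

$$
\nu_j\le2^p\ \ (j\le J-k),\qquad H:=J-2k+1\le C\log(e/\psi),\qquad \sigma L_k+\sqrt{\nu_k}\le C\Psi, \tag{9}
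$$

and

$$
L_jL_l\le C\psi^2,\qquad \nu_j\nu_l\le C\psi^4\qquad\text{when }j+l\in\{J,J+1\}. \tag{10}
$$

*Step 2: a single fit.* For $A\in\mathcal P_j$, the eigenvalues of $\mathbb E\widehat Q_A$ lie in $[1/\kappa,\kappa]$. Each entry of $\widehat Q_A$ is a sum of independent terms bounded by $C\nu_j$, with total variance at most $C\nu_j$. By Bernstein's inequality,

$$
\mathbb P(A\text{ is not regular})\le Ce^{-c/\nu_j}. \tag{11}
$$

Let $\Omega_1$ and $\Omega_2$ be the events that the unit cube is regular for $\mathcal D_1$ and for $\mathcal D_2$. Put $\Omega=\Omega_1\cap\Omega_2$, so that $\mathbb P(\Omega^c)\le Ce^{-cn}$.

Fix $x$ and $j\le J-k$. On $\Omega_1$, the value $\widehat m_j(x)$ is the least squares fit on a regular cube $A\ni x$ of some level $t\le j$. Thus

$$
\widehat m_j(x)=\sum_i\omega_{ji}Y_i,\qquad \omega_{ji}=\nu_t\,z_A(x)^\top\widehat Q_A^{-1}z_A(X_i).
$$

The first diagonal entry of $\widehat Q_A$ shows that $A$ contains at most $2\kappa/\nu_t$ sample points. Consequently,

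$$
\max_i|\omega_{ji}|\le C\nu_j,\qquad\sum_i|\omega_{ji}|\le C,\qquad\sum_i|\omega_{ji}\omega_{j'i}|\le C\nu_{\min(j,j')}. \tag{12}
$$

Let $\Pi_j$ be the $L^2(P_X)$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on $\mathcal P_j$. Decompose $e_j:=m-\widehat m_j$ as $a_j+u_j-w_j$, where

$$
a_j=m-\Pi_jm,\qquad u_j=\Pi_jm-\sum_i\omega_{ji}m(X_i),\qquad w_j=\sum_i\omega_{ji}\epsilon_i.
$$

The projection reproduces polynomials on each cube. It is bounded in the supremum norm, by the eigenvalue bound on $\mathbb E\widehat Q_A$. Hence $\|a_j\|_\infty\le CL_j$. We claim that

$$
\mathbb E\big[\|u_j(x)\|^2\mathbf 1_{\Omega_1}\big]\le C\nu_jL_j^2. \tag{13}
$$

If $t=j$, then $u_j(x)=-\sum_i\omega_{ji}a_j(X_i)$. Its norm is at most $C\nu_j\|\sum_iz_A(X_i)\otimes a_j(X_i)\|$. The summands are independent, and they are centered by the definition of $\Pi_j$. This case therefore contributes at most $C\nu_j^2\,n2^{-jp}L_j^2=C\nu_jL_j^2$.

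If $t<j$, then $u_j(x)=a_t(x)-a_j(x)-\sum_i\omega_{ji}a_t(X_i)$ has norm at most $CL_t$. In addition, the cube of level $t+1$ containing $x$ is not regular. By (11), this has probability at most $C\nu_t^{1+2\beta/p}$. These cases contribute at most

$$
C\sum_{t<j}L_t^2\nu_t^{1+2\beta/p}\le CL_j^2\nu_j^{1+2\beta/p}\le C\nu_jL_j^2.
$$

This proves (13). In particular, $h_j:=a_j+u_j$ satisfies $\mathbb E[\|h_j(x)\|^2\mathbf 1_{\Omega_1}]\le CL_j^2$. Note that $h_j$ and $\Omega_1$ depend on the sample only through its predictors. Primes denote the same objects for $\mathcal D_2$.

*Step 3: an identity for the score.* We have

$$
\|y-\widetilde m\|^2-\tfrac14\|\widehat m_k-\widehat m_k'\|^2=\langle y-\widehat m_k,\,y-\widehat m_k'\rangle.
$$

Hence, with all functions evaluated at $X$,

$$
S(X,Y)=\|\epsilon\|^2+\langle\epsilon,e_k+e'_k\rangle+R, \tag{14}
$$

where

$$
R=\langle e_k,e_k'\rangle-\sum_{j,l\ge k,\ j+l<J}\langle e_j-e_{j+1},\,e'_l-e'_{l+1}\rangle.
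$$

Summing first over $l$ gives

$$
R=\langle e_{J-k},e_k'\rangle+\sum_{j=k}^{J-k-1}\langle e_j-e_{j+1},e'_{J-j}\rangle
=\sum_{\substack{j,l\ge k\\ j+l=J}}\langle e_j,e'_l\rangle-\sum_{\substack{j,l\ge k+1\\ j+l=J+1}}\langle e_j,e'_l\rangle. \tag{15}
$$

*Step 4: the remainder.* Write $\|Z\|_*^2=\mathbb E[Z^2\mathbf 1_\Omega]$, averaging over the data and $X$. We show that

$$
\|R\|_*\le C\big(\sqrt H\,\psi^2+\sigma L_k\big). \tag{16}
$$

Consider either of the last two sums in (15), and let $s$ be the common value of $j+l$. The sum has at most $H$ terms, with indices in $[k,J-k]$. Expand each term as

$$
\langle e_j,e'_l\rangle=\langle a_j,a_l\rangle+\langle w_j,w'_l\rangle+\big[\langle u_j,h'_l\rangle+\langle a_j,u'_l\rangle\big]-\big[\langle w_j,h'_l\rangle+\langle h_j,w'_l\rangle\big].
$$

*Mixed terms.* By (10), (13) and independence of the two samples, the first bracket has norm at most $C\psi^2(\sqrt{\nu_j}+\sqrt{\nu_l})$. These bounds form geometric series, and by (9) their sum is at most $C\psi^2$.

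Given all predictors, $w_j$ is centered with covariance $\sum_i\omega_{ji}^2\Sigma_{X_i}\preceq C\nu_j\sigma^2\mathrm{Id}$. The second bracket therefore has norm at most $C\sigma(\sqrt{\nu_j}L_l+\sqrt{\nu_l}L_j)$. The sum of these bounds is at most $C\sigma L_k$.

*Noise terms.* We have

$$
\sum_j\langle w_j,w'_{s-j}\rangle=\sum_{i,i'}c_{ii'}\langle\epsilon_i,\epsilon'_{i'}\rangle,\qquad c_{ii'}=\sum_j\omega_{ji}\,\omega'_{s-j,i'}.
$$

Given all predictors, the variables $\langle\epsilon_i,\epsilon'_{i'}\rangle$ are centered and uncorrelated. Their variances are $\operatorname{tr}(\Sigma_{X_i}\Sigma_{X'_{i'}})\le\kappa$. By (10) and (12),

$$
\sum_{i,i'}c_{ii'}^2\le C\sum_{j,j'}\nu_{\min(j,j')}\,\nu_{s-\max(j,j')}\le C\psi^4\sum_{j,j'}2^{-p|j-j'|}\le CH\psi^4.
$$

*Bias terms.* Put $f_j=\langle a_j,a_{s-j}\rangle$, so that $|f_j|\le C\psi^2$. By symmetry it suffices to treat $j\le s/2$. We show that these functions are nearly orthogonal in $L^2(P_X)$.

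Let $\theta=\min(\beta,1)/2$. For $i<l$, write

$$
a_i=a_l+\sum_{t=i+1}^l(\Pi_tm-\Pi_{t-1}m).
$$

On each cube of $\mathcal P_t$, the $t$-th summand is a polynomial bounded by $CL_t$. It therefore oscillates by at most $CL_t2^{t-l}$ on each cube of $\mathcal P_l$. Summing over $t$, we find that $a_i$ oscillates by at most $CL_i2^{-\theta(l-i)}$ on each cube of $\mathcal P_l$.

Let $j<j'\le s/2$, $l=s-j$ and $l'=s-j'$. Each of $j,j',l'$ is at most $l-(j'-j)$. Hence $F=\langle a_{j'},a_{l'}\rangle a_j$ oscillates by at most $CL_jL_{j'}L_{l'}2^{-\theta(j'-j)}$ on each cube of $\mathcal P_l$. On each such cube, $a_l$ has $P_X$-mean zero. It follows that

$$
|\mathbb E f_j(X)f_{j'}(X)|=|\mathbb E\langle a_l(X),F(X)\rangle|\le C\psi^42^{-\theta(j'-j)}.
$$

Thus $\|\sum_jf_j\|_*^2\le CH\psi^4$. This completes the proof of (16).

*Step 5: conclusion.* If $Y\in\mathcal C_g(X)\triangle\mathcal C^\alpha(X)$, then (14) gives

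$$
\big|\|\epsilon\|^2-r^2(X)\big|\le|R|+\|g-r^2\|_\infty+|\langle\epsilon,e_k+e'_k\rangle|.
$$

For every $x$, the first part of Assumption 2 and (12) give

$$
\mathbb E\big[\langle e_k(x),\Gamma_xe_k(x)\rangle\mathbf 1_\Omega\big]
\le C\sigma^2L_k^2+\mathbb E\Big[\mathbf 1_\Omega\sum_i\omega_{ki}^2\operatorname{tr}(\Gamma_x\Sigma_{X_i})\Big]\le C(\sigma^2L_k^2+\nu_k).
$$

The same bound holds for $e_k'$. Apply the second part of Assumption 2 conditionally on the data and $X$, and take expectations. This yields

$$
\mathbb E\,\mathcal E(\mathcal C_g)\le\mathbb P(\Omega^c)+C\big(\|R\|_*+\|g-r^2\|_\infty+\sigma L_k+\sqrt{\nu_k}\big).
$$

The lemma follows from (9) and (16). ∎

**Proof of Theorems 3(a) and 5(a).** In the homoscedastic case, apply Lemma 6 and Proposition 1 with $g\equiv t=r^2$.

In the heteroscedastic case we may assume $\psi_\gamma(M)<1$. Let $j=j(\psi_\gamma(M))$. By Definition 2 and (8), with $\gamma$ in place of $\beta$, there is $g\in\mathcal G_N$ with $N\le C2^{jp}$ and $\|g-r^2\|_\infty\le2^\gamma\psi_\gamma(M)+1/n$. By (7), $\sqrt{N/n}\le C(\psi_\gamma(M)+n^{-1/2})$. Apply Lemma 6 and Proposition 4. ∎

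## Appendix D. Lower bounds

Replacing $n$ by $4n$ changes the rates by bounded factors, so we work with $n$ observations. We bound the worst-case error below by each term of (3) separately. Only the construction for $\psi_\gamma(M)$ is heteroscedastic. Since $\mathcal M_0(L,\sigma)\subset\mathcal M(L,\sigma,M)$, this proves both Theorem 3(b) and Theorem 5(b).

### D.1 Preliminaries

Let $D=\lceil\sigma^{-4}\rceil$, and replace $\sigma$ by $D^{-1/4}$. This shrinks the classes and changes the rates by bounded factors. We work in $\mathbb R^D\subset\mathbb H$, with $X$ uniform and

$$
\epsilon\mid X=x\ \sim\ N(0,s(x)\sigma^2\mathrm{Id}),\qquad1\le s(x)\le2.
$$

Assumption 2 holds with a constant $\kappa_0(\alpha)$, by Proposition 2(a) for $D=1$ and Proposition 2(b) for $D\ge2$.

Let $\chi$ be the $(1-\alpha)$-quantile of $\chi^2_D$, and put $q=\sigma^2\chi$. Then $r^2(x)=s(x)q$. Uniformly in $D$, we have $\chi\ge cD$ and $|\chi-D|\le C\sqrt D$, and the $\chi^2_D$ density is at least $c/\sqrt D$ on $[\chi,\chi(1+D^{-1/2})]$. These facts follow from the local central limit theorem for large $D$, and from positivity of the density for each of the finitely many remaining $D$.

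Denote the new point by $(X_0,Y_0)$. A region defines a possibly randomized decision $\widehat I=\mathbf 1\{Y_0\in\widetilde{\mathcal C}(X_0)\}$ based on all $n+1$ observations. Its expected error is $\mathbb P(\widehat I\ne I)$, where $I=\mathbf 1\{\|\epsilon_0\|^2\le s(X_0)q\}$.

Fix a smooth function $\varphi$ with compact support in $(0,1)^p$, such that $0\le\varphi\le1$ and $\varphi=1$ on a set of volume at least $3/4$. Let $\varphi_A$ be its affine transport to the cube $A$. There is $a_0\in(0,1]$, depending only on $p$ and $\beta$, such that for finite sums

$$
\|c_A\|\le a_0L_j\ \text{ for all }j\text{ and }A\in\mathcal P_j
\quad\Longrightarrow\quad\sum_j\sum_{A\in\mathcal P_j}c_A\varphi_A\in\Lambda^\beta(L). \tag{17}
$$

To check this on a cube of side $h$, replace each level with $2^{-j}\ge h$ by its Taylor polynomial. The error is at most $Ca_0L_j(2^jh)^{\lfloor\beta\rfloor+1}$. Replace each finer level by zero, with error at most $a_0L_j$. Both series sum to at most $Ca_0Lh^\beta$.

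Let $K$ be a positive semidefinite matrix indexed by a set of observations that includes $0$. Let $P_K$ be the law under which the $D$ coordinates of the responses are independent, each with law $N(0,\sigma^2(\mathrm{Id}+\sigma^2K))$ across observations. Put

$$
I_K=\mathbf 1\{\|Y_0\|^2\le q(1+\sigma^2K_{00})\}.
$$

**Lemma 7.** *If $K_{00},K'_{00}\le1$, then every decision $\widehat I$ satisfies*

$$
P_K(\widehat I\ne I_K)+P_{K'}(\widehat I\ne I_{K'})\ge c\,|K_{00}-K'_{00}|\,\exp\big(-C\|K-K'\|_{\rm HS}^2\big).
$$

**Proof.** Let $s=1+\sigma^2K_{00}$ and $s'=1+\sigma^2K'_{00}$, and assume $s\le s'$. Put $z=s'/s-1$. Then $|K_{00}-K'_{00}|/2\le z\sqrt D\le1$.

The labels $I_K$ and $I_{K'}$ differ when $Y_0$ lies in the shell $\mathcal S=\{y:qs<\|y\|^2\le qs'\}$. We have

$$
P_K(Y_0\in\mathcal S)=\mathbb P\big(\chi<\chi^2_D\le\chi(1+z)\big)\ge c|K_{00}-K'_{00}|.
$$

On $\mathcal S$, the logarithm of the ratio of the densities of $Y_0$ under $P_{K'}$ and $P_K$ is at least

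$$
-\frac D2\log(1+z)+\frac{\chi z}{2(1+z)}\ \ge\ \frac{(\chi-D)z-\chi z^2}{2}\ \ge\ -C.
$$

Hence the minimum of the two densities has integral at least $c|K_{00}-K'_{00}|$ over $\mathcal S$.

For matrices $V,V'\succeq\mathrm{Id}$, the two Kullback–Leibler divergences between $N(0,V)$ and $N(0,V')$ sum to

$$
\tfrac12\operatorname{tr}\big((V-V')V'^{-1}(V-V')V^{-1}\big)\le\tfrac12\|V-V'\|_{\rm HS}^2.
$$

Since $D\sigma^4=1$, we get $\mathrm{KL}(P_K,P_{K'})\le\frac12\|K-K'\|_{\rm HS}^2$.

The divergence between the conditional laws given $Y_0=y$ has the form $b_0+b_1\|y\|^2$, with $b_0,b_1\ge0$. By the chain rule, its $P_K$-mean is at most $\mathrm{KL}(P_K,P_{K'})$. On $\mathcal S$ we have $\|y\|^2\le C\,\mathbb E_K\|Y_0\|^2$, so the conditional divergence there is at most $C\|K-K'\|_{\rm HS}^2$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Apply this given $Y_0=y$, and integrate over $\mathcal S$. ∎

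### D.2 The terms $n^{-1/2}$ and $\psi_\gamma(M)$

Take $m=0$ and $s(x)=1+\sigma^2w(x)$, with $0\le w\le1$. Given the predictors, the responses have law $P_K$ with $K=\operatorname{diag}(w(X_i))$, and $I=I_K$. Lemma 7, applied to $w\equiv0$ and $w\equiv n^{-1/2}$, gives the lower bound $cn^{-1/2}$.

Next, we may assume that $\delta=\psi_\gamma(M)\ge n^{-1/2}$. Let $j=j(\delta)$ and

$$
w=a\delta\sum_{A\in\mathcal P_j}\xi_A\varphi_A,
$$

with independent uniform $\xi_A\in\{0,1\}$. For a small constant $a$, (8) and (17) with $\gamma$ in place of $\beta$ show that $r^2=q+(\chi/D)w\in\Lambda^\gamma(M)$.

Let $A$ be the cube containing $X_0$. Condition on all bits except $\xi_A$, and compare $\xi_A=0$ with $\xi_A=1$. Then $|K_{00}-K'_{00}|=a\delta\varphi_A(X_0)$, and by (7),

$$
\mathbb E\big(\|K-K'\|_{\rm HS}^2\mid X_0\big)\le a^2\delta^2(1+1/\nu_j)\le C.
$$

Lemma 7 and Jensen's inequality give the lower bound $c\delta$.

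### D.3 The term $\psi_\beta(\sigma L)$

From now on $s\equiv1$. We may assume that $\delta=\psi_\beta(\sigma L)\ge n^{-1/2}$. Put

$$
j=j(\delta),\qquad \lambda=\frac8{\alpha(1-\alpha)},\qquad a=\frac{a_0}{2\sqrt\lambda}.
$$

For $A\in\mathcal P_j$, draw independent $\zeta_A\sim N(0,a^2\delta^2\sigma^2\mathrm{Id})$. Let $\mathcal B$ be the centered ball of radius $a_0\delta/\sigma$, and set

$$
m=\sum_A\varphi_A\,\zeta_A\mathbf 1\{\zeta_A\in\mathcal B\}.
$$

By (8) and (17), $m\in\Lambda^\beta(L)$.

Condition on the predictors. Suppose that $\varphi_A(X_0)=1$ for the cube $A\ni X_0$, which happens with probability at least $3/4$. The responses outside $A$ act as independent randomization. Write $\zeta=\zeta_A$. The error is at least $\mathbb P(\widehat I\ne I,\ \zeta\in\mathcal B)$, and this probability can be computed in the Gaussian model in which $\zeta$ is not truncated. We work in that model.

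Let $\zeta'$ be a conditionally independent copy of $\zeta$ given the responses in $A$, including $Y_0$. The posterior covariance of $\zeta$ is $\sigma^2v\,\mathrm{Id}$, where

$$
v=\Big(a^{-2}\delta^{-2}+\sum_{i=0}^n\varphi_A(X_i)^2\Big)^{-1}\in(0,1).
$$

The vectors $G=(Y_0-\zeta)/\sigma$ and $G'=(Y_0-\zeta')/\sigma$ are jointly Gaussian, and each is standard. Their coordinatewise correlation is $1-v=\cos\vartheta$, where $\sqrt{2v}\le\vartheta<\pi/2$.

Let $F(g)=\mathbf 1\{\|g\|^2\le\chi\}$, so that $I=F(G)$. By the symmetry between $\zeta$ and $\zeta'$,

$$
\mathbb P(\widehat I\ne I,\ \zeta\in\mathcal B)\ge\tfrac12\,\mathbb P\big(F(G)\ne F(G'),\ \zeta\in\mathcal B,\ \zeta'\in\mathcal B\big). \tag{18}
$$

We now use a truncated version of the rotation argument of Kindler and O'Donnell (2012). Write $G'=G_\vartheta$, where $G_t=G\cos t+G^\perp\sin t$ and $G^\perp$ is a standard Gaussian vector independent of $G$. Put

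$$
O=\{\|G\|^2+\|G^\perp\|^2\le\lambda D\},\qquad f(t)=\mathbb P\big(F(G)\ne F(G_t),\ O\big).
$$

The event $O$ is invariant under rotations of the pair $(G,G^\perp)$. A union bound therefore gives $f(N\vartheta)\le Nf(\vartheta)$ for every positive integer $N$.

Take $N=\lfloor\pi/(2\vartheta)\rfloor$, so that $t=N\vartheta\in[\pi/4,\pi/2]$. The Hermite expansion gives $\operatorname{Cov}(F(G),F(G_t))\le\alpha(1-\alpha)\cos t$. Since $\mathbb P(O^c)\le2/\lambda$,

$$
f(t)\ge2\alpha(1-\alpha)(1-\cos t)-2/\lambda\ge\alpha(1-\alpha)/4.
$$

Hence $f(\vartheta)\ge c\sqrt v$.

By Gaussian regression, $\zeta=a\delta\sigma(b_1G+b_2G^\perp+b_3G'')$, where $b_1^2+b_2^2+b_3^2=1$ and $G''$ is standard Gaussian and independent of $(G,G^\perp)$. On $O$ this gives

$$
\mathbb E(\|\zeta\|^2\mid G,G^\perp)\le\lambda a^2\delta^2\sigma^2D=\tfrac14(a_0\delta/\sigma)^2.
$$

The same bound holds for $\zeta'$. By Markov's inequality, both vectors lie in $\mathcal B$ with conditional probability at least $1/2$ on $O$. Thus (18) is at least $f(\vartheta)/4\ge c\sqrt v$. Finally, Jensen's inequality and (7) give

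$$
\mathbb E(\sqrt v\mid X_0)\ge(a^{-2}\delta^{-2}+1+1/\nu_j)^{-1/2}\ge c\delta.
$$

### D.4 The term $\psi^2\sqrt{\log(e/\psi)}$

*Step 1: reductions.* Let $\psi=\psi_\beta(L)$. Let $\psi_0<1$ be a small constant, to be fixed at the end. If $\psi>\psi_0$, decrease $L$ until $\psi=\psi_0$. This shrinks the class and changes the desired bound by a constant factor.

If $n\psi^3<1$, then $n^{-1/2}\ge\psi^2\sqrt{\log(e/\psi)}$, and Section D.2 suffices. If $\sigma>\psi^{1+\beta/p}$, then $\psi_\beta(\sigma L)\ge\psi^{2-\beta/(2\beta+p)}$, and Section D.3 suffices. We may therefore assume

$$
\psi\le\psi_0,\qquad n\psi^3\ge1,\qquad\sigma\le\psi^{1+\beta/p}.
$$

Put $j_0=j(\psi)$ and $T=\lfloor\log_2(1/\psi)/(2p+2\beta)\rfloor$. For small $\psi_0$,

$$
1\le T\le j_0,\qquad2^{Tp}\le\psi^{-1/2},\qquad2^{2T\beta}\le\min(\psi^{-1},\psi^{-\beta/p}). \tag{19}
$$

*Step 2: the prior.* We pair each coarse level $j_0-t$ with the fine level $j_0+t$. For $1\le t\le T$ and $A\in\mathcal P_{j_0-t}$, define

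$$
v_A=a\psi\Big(2^{t\beta}\varphi_A+2^{-t\beta}\sum_{B\in\mathcal P_{j_0+t},\ B\subset A}\xi_B\varphi_B\Big),\qquad a=a_0/2.
$$

The variables $\xi_B$ have density $2\sin^2(\pi u)$ on $[0,1]$. Draw also $\zeta_A\sim N(0,\mathrm{Id}/D)$, with all variables independent, and set

$$
m=\sum_Av_A\,\zeta_A\mathbf 1\{\|\zeta_A\|\le2\}.
$$

By (8) and (17), $m\in\Lambda^\beta(L)$.

*Step 3: passing to Lemma 7.* Condition on the predictors. Let $A_t\in\mathcal P_{j_0-t}$ and $B_t\in\mathcal P_{j_0+t}$ be the cubes containing $X_0$. The responses outside $A_T$ are independent of all parameters and responses inside it, so they act as randomization.

At most $2^{Tp}$ of the vectors $\zeta_A$ have $A\subset A_T$, and $D\ge\psi^{-4}$. Removing their truncation therefore changes the error probability by at most

$$
2^{Tp}\,\mathbb P(\chi^2_D>4D)\le2^{Tp}e^{-D/2}\le C\psi^2.
$$

After this change, and given $\xi$, the responses in $A_T$ have law $P_K$ with

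$$
K_{ii'}=\sum_Av_A(X_i)v_A(X_{i'}).
$$

By (19), $K_{00}\le C\min(\psi,\psi^{2-\beta/p})$. In particular, $K_{00}\le1$ for small $\psi_0$.

Next we replace $I$ by $I_K$. We have

$$
\|Y_0\|^2-q(1+\sigma^2K_{00})=\|\epsilon_0\|^2-q+Z,
$$

where

$$
Z=2\langle\epsilon_0,m(X_0)\rangle+\big(\|m(X_0)\|^2-K_{00}\big)+K_{00}(1-\chi/D).
$$

Given $\xi$, the vector $m(X_0)$ has law $N(0,K_{00}\mathrm{Id}/D)$. Thus $Z$ is a quadratic polynomial in Gaussian variables, and

$$
(\mathbb EZ^2)^{1/2}\le C\sigma\sqrt{K_{00}}\le C\psi^{2+\beta/(2p)}.
$$

By Gaussian hypercontractivity, the $L^\rho$ norm of such a polynomial is at most $\rho-1$ times its $L^2$ norm, for $\rho\ge2$. Taking $\rho=\max(2,4p/\beta)$ gives $\mathbb P(|Z|>\psi^2)\le C\psi^2$. Assumption 2 gives $\mathbb P(|\|\epsilon_0\|^2-q|\le\psi^2)\le C\psi^2$. Hence $\mathbb P(I\ne I_K)\le C\psi^2$.

Let $\varrho$ be the joint density of the $\xi_B$ with $B\subset A_T$. Given the predictors, the error probability is therefore at least

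$$
\int\varrho(\xi)\,P_K(\widehat I\ne I_K)\,d\xi-C\psi^2. \tag{20}
$$

*Step 4: shifting all scales together.* Let $\xi'$ be obtained from $\xi$ by adding $h=1/(\pi\sqrt T)$ to each of $\xi_{B_1},\dots,\xi_{B_T}$.

The square root of the density of $\xi_B$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. The Hellinger affinity between this density and its shift by $h$ is therefore at least $1-\pi^2h^2/2=1-1/(2T)$. The affinity of the product densities is at least $1/2$. By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3),

$$
\int\min\{\varrho(\xi),\varrho(\xi')\}\,d\xi\ge\frac12\Big(\int\sqrt{\varrho(\xi)\varrho(\xi')}\,d\xi\Big)^2\ge\frac18. \tag{21}
$$

Suppose that $\xi$ and $\xi'$ both lie in the support of $\varrho$, and let $K'$ correspond to $\xi'$. The shift adds $a\psi2^{-t\beta}h\varphi_{B_t}$ to $v_{A_t}$. Before and after the shift,

$$
a\psi2^{t\beta}\varphi_{A_t}\le v_{A_t}\le2a\psi2^{t\beta}\mathbf 1_{A_t}.
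$$

Hence

$$
K'_{00}-K_{00}\ge\Delta:=2a^2\psi^2h\sum_{t=1}^T\varphi_{A_t}(X_0)\varphi_{B_t}(X_0).
$$

Each product in the sum equals 1 with probability at least $1/2$, so $\mathbb E\Delta\ge c\psi^2\sqrt T$. Also,

$$
|K'_{ii'}-K_{ii'}|\le2a^2\psi^2h\sum_t\big(\mathbf 1_{A_t}(X_i)\mathbf 1_{B_t}(X_{i'})+\mathbf 1_{B_t}(X_i)\mathbf 1_{A_t}(X_{i'})\big).
$$

Write $\#A$ for the number of points $X_0,\dots,X_n$ in $A$. The cubes $A_t$ increase with $t$, and the cubes $B_t$ decrease. Squaring and summing therefore gives

$$
\|K-K'\|^2_{\rm HS}\le W:=\frac{C\psi^4}{T}\sum_{t,t'}\#A_{\min(t,t')}\ \#B_{\max(t,t')}.
$$

Given $X_0$, the $L^2$ norm of $\#A$ is at most $2(1+n\operatorname{vol}A)$. By (7) and (19), this is at most $C\psi^{-2}2^{tp}$ for $A_t$ and at most $C\psi^{-2}2^{-tp}$ for $B_t$. The Cauchy–Schwarz inequality gives

$$
\mathbb E(W\mid X_0)\le\frac CT\sum_{t,t'}2^{-p|t-t'|}\le C.
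$$

Neither $\Delta$ nor $W$ depends on $\xi$. Average the integral in (20) with the same integral written in the variable $\xi'$. By (21) and Lemma 7, it is at least $c\Delta e^{-CW}$.

Finally, average over the predictors, using Jensen's inequality given $X_0$. The error probability is at least

$$
c\psi^2\sqrt T-C\psi^2.
$$

These two constants do not depend on $\psi_0$. For $\psi_0$ small enough, the bound is at least $c'\psi^2\sqrt{\log(e/\psi)}$. This completes the proof of Theorems 3(b) and 5(b). ∎
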